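# PPT Entanglement is Not Enough for Optimal Mixedness Testing, and the Exact Cost of Using None

Claude

*Autonomous unpublished manuscript*

**Abstract.** With arbitrary measurements, $\Theta(d/\epsilon^2)$ copies are needed to decide whether a $d$-dimensional state is maximally mixed or $\epsilon$-far from it. Bubeck, Chen and Li proved that adaptive unentangled measurements need $\Omega(d^{4/3}/\epsilon^2)$ copies, and Chen, Huang, Li and Liu raised this to the optimal order $d^{3/2}/\epsilon^2$. These results leave open the exact cost of using no entanglement, and whether a weak form of entanglement already gives the optimal rate.

We address both questions. First, we determine the limiting power of the best adaptive unentangled tester at every significance level. In particular, its copy complexity is $(1.218\ldots+o(1))\,d^{3/2}/\epsilon^2$. Second, we show that every joint measurement with positive partial transposes (PPT) needs $\Omega(d^{5/4}/(\epsilon^{3/2}\log d))$ copies. Some loss in the exponent is unavoidable, since a PPT tester with $O(d^{4/3}/\epsilon^{4/3}+d/\epsilon^2)$ copies exists. The PPT lower bound rests on factoring the generating function of the maximally mixed state by means of stable polynomials.

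## 1 Introduction

In *quantum mixedness testing* one receives $N$ copies of an unknown state $\rho\in\mathbb C^{d\times d}$. The tester should accept if $\rho=\rho_{\mathsf{mm}}:=I/d$ and reject if $\rho$ is *$\epsilon$-far*, meaning $\|\rho-\rho_{\mathsf{mm}}\|_1\ge\epsilon$. Unless stated otherwise, it must be correct with probability at least $2/3$. This is the quantum version of uniformity testing, and lower bounds for it apply to state certification in general.

O'Donnell and Wright [OW15] showed that the copy complexity is $\Theta(d/\epsilon^2)$. Their tester measures all copies jointly. The main theorem of Bubeck, Chen and Li [BCL20] says that a tester which measures the copies one by one needs $\Omega(d^{4/3}/\epsilon^2)$ of them, even if it is adaptive. Chen, Huang, Li and Liu [CHLL22] improved this to $\Omega(d^{3/2}/\epsilon^2)$, which is optimal up to a constant factor.

How well can a tester without entanglement do, exactly? And is *some* entanglement enough to reach the optimal rate? We study two classes of testers:

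- An *unentangled adaptive tester* measures each copy once, with a POVM that may depend on the earlier outcomes and on internal randomness.
- A *PPT tester* is any measurement $\{M,I-M\}$ on $(\mathbb C^d)^{\otimes N}$ with $0\preceq M^{\Gamma_S}\preceq I$ for all $S\subseteq[N]$, where $\Gamma_S$ transposes the copies in $S$.

The second class contains the first, and also contains measurements whose operators are bound entangled.

For unentangled testers we find the exact asymptotic tradeoff between the two kinds of error. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1.1.** *Fix $\epsilon_0<1$, $\alpha\in(0,1)$ and $\kappa>0$. Let $d\to\infty$, with $\epsilon=\epsilon(d)\in(0,\epsilon_0]$ and $N\epsilon^2/d^{3/2}\to\kappa$. Among unentangled adaptive testers on $N$ copies that reject $\rho_{\mathsf{mm}}$ with probability at most $\alpha$, the best worst-case probability of rejecting an $\epsilon$-far state tends to*
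$$\Phi\big(\kappa/\sqrt2-z_\alpha\big).$$
*A nonadaptive tester attains this limit. In particular, the copy complexity for success probability $2/3$ is*
$$\big(2\sqrt2\,\Phi^{-1}(2/3)+o(1)\big)\,d^{3/2}/\epsilon^2 .$$

So adaptivity does not save even a constant factor. Our main result extends the separation of [BCL20] to entangled measurements with positive partial transposes.

**Theorem 1.2.** *For $d$ larger than an absolute constant and $\epsilon$ smaller than an absolute constant, every PPT tester needs*
$$\Omega\left(\frac{d^{5/4}}{\epsilon^{3/2}\log d}\right)$$
*copies.*

To our knowledge, the best previous bound for this class was the $\Omega(d/\epsilon^2)$ that holds for all measurements. We also show that the bound of [CHLL22] is false for PPT testers.

**Theorem 1.3.** *For $0<\epsilon<1$ there is a PPT tester using $O(d^{4/3}/\epsilon^{4/3}+d/\epsilon^2)$ copies.*

Thus PPT testers reach the optimal rate when $\epsilon=O(d^{-1/2})$ and miss it when $\epsilon=\omega(d^{-1/2}\log^2d)$. We do not determine their exponent at constant $\epsilon$, which lies between $5/4$ and $4/3$.

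### 1.1 Overview of our techniques

**Charging each copy to the posterior.** As in [BCL20], we follow the likelihood ratio one copy at a time. Its increments are controlled by the posterior mean of the unknown state. We bound this mean by the information gathered so far, and we bound the information gained per copy, in both cases with the exact constant. A martingale central limit theorem then gives the power curve.

**Hiding the signal among virtual pairs.** Let $\mathbb F$ be the swap operator on two copies. Although $\mathbb F/d$ is not a state, its partial transpose is, so a PPT tester assigns it valid probabilities. We call it a *virtual pair*.

A Gaussian perturbation of $\rho_{\mathsf{mm}}$ has the same effect as replacing about $N^2\epsilon^2/d^2$ pairs of copies by virtual pairs. If the null hypothesis already contained a Poisson number of virtual pairs with mean $K$, then $o(\sqrt K)$ more would go unnoticed. We show that the null hypothesis can be written in this way with $K\approx N^{4/3}d^{-2/3}$, up to logarithms. Comparing the two quantities gives Theorem 1.2.

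**Paying for the pairs.** To insert these pairs without changing the null hypothesis, we must cancel them against a formal Poisson variable with *negative* mean. We show that this object is bounded against PPT testers when it is accompanied by enough ordinary copies. Determinants of polynomials with all zeros in the left half-plane are always bounded in this sense. We construct one that performs the cancellation accurately on a large disc, and absorb the error using Fourier analysis on $U(d)$.

### 1.2 Related work

The closest results are [BCL20] and [CHLL22]. For Theorem 1.1 we use the hard instance, the Lipschitz estimate and the random-basis measurement of [BCL20]. The use of a Gaussian hard instance comes from [CHLL22]. The idea of bounding each round's contribution by the information gathered earlier appears in classical interactive testing [ACLST22]. Sharp constants for classical uniformity testing are studied in [GP22, Kip26]. Theorem 1.1 matches the classical limiting risk at distance $\epsilon/\sqrt d$.

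Harrow [Har23] used the PPT relaxation, and the partial transpose of the swap, to prove lower bounds for purity and product testing. Akresh and Beckey [AB26] made those bounds tight at $\Theta(\sqrt d)$, where the relaxation loses nothing. Their arguments concern $N=O(\sqrt d)$ copies, whereas we need $N\gg d$. Theorem 1.3 shows that for mixedness testing the relaxation does lose a polynomial factor.

Other restrictions studied for this problem include joint measurements on few copies [CCHL21, WC26], measurements without shared randomness [LA24], and single-qubit measurements [ADLY26]. Our PPT tester uses the pretty good measurement from tomography [HHJ+17, PSTW25]. Like the tester of [WC26], it takes inner products of independent estimates.

### 1.3 Miscellaneous Notation

We write $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the trace, operator and Hilbert–Schmidt norms. Lipschitz constants on $U(d)$ refer to the last of these. We fix an orthonormal basis $E_1,\dots,E_{d^2}$ of the Hermitian matrices. For a distribution $\nu$ on $U(d)$, $D(\nu)$ is its KL divergence from Haar measure. The symbol $\mathsf Z$ denotes a standard normal variable, $y_+=\max(y,0)$, and $o(1)$ refers to $d\to\infty$. In the proof of Theorem 1.1, constants may depend on $\epsilon_0$ and $\kappa$.

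**Roadmap.**

- Section 2: the general lower bound arguments.
- Section 3: the hard instances.
- Section 4: the lower bound in Theorem 1.1.
- Section 5: the proof of Theorem 1.2.
- Sections 6 and 7: the estimates deferred from Sections 4 and 5.
- Appendices A and B: the testers for Theorems 1.1 and 1.3.
- Appendix C: standard facts.

## 2 Lower Bound Strategies

### 2.1 Adaptive Lower Bounds

For each $d$, let $P$ and $Q$ be mutually absolutely continuous laws of a transcript with filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$. Assume they agree on $\mathcal F_0$, which holds the tester's randomness. Write the likelihood ratio $dQ/dP$ on $\mathcal F_k$ as $L_k=\prod_{i\le k}(1+\xi_i)$, and set
$$V=\sum_{k=1}^N\mathbb E_P[\xi_k^2\mid\mathcal F_{k-1}].$$

**Lemma 2.1.** *Fix $s>0$. Suppose $|\xi_k|\le m_k$, where $m_k$ is $\mathcal F_{k-1}$-measurable. Suppose also that $\max_km_k\to0$ and $(V-s^2)_+\to0$ in $Q$-probability. Then every test $\phi\in[0,1]$ with $\mathbb E_P\phi\le\alpha$ satisfies $\mathbb E_Q\phi\le\Phi(s-z_\alpha)+o(1)$.*

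*Proof.* Work under $Q$. Then $Y_k=1/L_k=\prod_{i\le k}(1+\zeta_i)$ is a martingale, where $\zeta_i=-\xi_i/(1+\xi_i)$. Its conditional variances are governed by
$$w_k:=\mathbb E_Q[\zeta_k^2\mid\mathcal F_{k-1}]=\mathbb E_P[\xi_k^2/(1+\xi_k)\mid\mathcal F_{k-1}].$$
Let $\tau$ be the largest $k\le N$ with $m_1,\dots,m_k\le\eta$ and $w_1+\dots+w_k\le s^2+\eta$. This is a stopping time. If $\eta\to0$ slowly enough, the hypotheses give $Q(\tau=N)\to1$.

Keep $\zeta_1,\dots,\zeta_\tau$, and append independent uniform $\pm\eta$ increments for as long as the total conditional variance stays at most $s^2+\eta$. The resulting martingale differences $\tilde\zeta_i$ are bounded by $2\eta$, and their total conditional variance lies in $[s^2,s^2+\eta]$. By Fact C.3, $\sum\tilde\zeta_i\Rightarrow s\mathsf Z$. The difference between $\sum\tilde\zeta_i^2$ and the total conditional variance has second moment $O(\eta^2)$. Expanding the logarithm therefore gives
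$$\tilde Y:=\prod_i(1+\tilde\zeta_i)\Rightarrow e^{s\mathsf Z-s^2/2}.$$
For $c>0$, conditional Jensen yields
$$\mathbb E_Q\phi-c\alpha\le\mathbb E_Q(1-cY_N)_+\le\mathbb E_Q(1-cY_\tau)_++o(1)\le\mathbb E(1-c\tilde Y)_++o(1).$$
With $c=e^{sz_\alpha-s^2/2}$, the right side tends to $\Phi(s-z_\alpha)-c\alpha$. ∎

### 2.2 PPT Lower Bounds

Let $g$ be a $d\times d$ matrix of indeterminates. We encode an operator $X$ on $n$ copies by the polynomial $\operatorname{Tr}(Xg^{\otimes n})$. A copy of $\rho$ becomes $\operatorname{Tr}(\rho g)$, a virtual pair becomes $\operatorname{Tr}(g^2)/d$, and tensor products become products.

**Definition 2.2.** For a homogeneous polynomial $f$ of degree $n$ in the entries of $g$, let
$$\|f\|_*=\inf\Big\{\sum_{S\subseteq[n]}\|X_S\|_1\ :\ f(g)=\sum_{S\subseteq[n]}\operatorname{Tr}\big[X_S\,(g^{\otimes n})^{\Gamma_S}\big]\Big\}.$$
For a power series $f$ with homogeneous parts $f_n$, let $\|f\|_*=\sum_n\|f_n\|_*$.

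Taking tensor products of decompositions shows that $\|ff'\|_*\le\|f\|_*\|f'\|_*$. The next lemma says that this norm controls every PPT tester.

**Lemma 2.3.** *Let $\{M,I-M\}$ be a PPT tester on $N$ copies. There is a linear functional $\mathcal L$ on the series of finite norm, with $|\mathcal Lf|\le\|f\|_*$, such that for all states $\rho$ and all $\lambda>0$,*
$$\mathcal L\,e^{\lambda(\operatorname{Tr}(\rho g)-1)}=\Pr[\mathrm{Poi}(\lambda)\ge N]\cdot\operatorname{Tr}(M\rho^{\otimes N}).$$

*Proof.* For $n\ge N$, let $M_n$ be the average of $M\otimes I^{\otimes(n-N)}$ over all permutations of the $n$ copies. For $n<N$, let $M_n=0$. Then $\|M_n^{\Gamma_S}\|\le1$ for all $S$.

Symmetric tensors are spanned by tensor powers, so $M_n=\sum_jc_jg_j^{\otimes n}$ for some scalars $c_j$ and matrices $g_j$. Put $\mathcal Lf_n=\sum_jc_jf_n(g_j)$ and $\mathcal Lf=\sum_n\mathcal Lf_n$. Any decomposition of $f_n$ as in Definition 2.2 gives $\mathcal Lf_n=\sum_S\operatorname{Tr}(X_SM_n^{\Gamma_S})$, which proves the bound. The formula follows from $\mathcal L\,(\operatorname{Tr}\rho g)^n=\operatorname{Tr}(M_n\rho^{\otimes n})$. ∎

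We estimate $\|\cdot\|_*$ through one inequality. Call $\pi$ a *tensor representation* if it is unitarily equivalent to a finite orthogonal direct sum of restrictions of maps $g\mapsto g^{\otimes k}$, $k\ge0$, to invariant subspaces.

**Lemma 2.4.** *For tensor representations $\pi,\pi'$ and matrices $A,B$ of matching size,*
$$\big\|\operatorname{Tr}[B^\dagger\pi(g)A\pi'(g)]\big\|_*\le\|A\|_{HS}\|B\|_{HS}.$$

*Proof.* With $|A\rangle=\sum A_{ij}|i\rangle|j\rangle$ we have
$$\operatorname{Tr}[B^\dagger g^{\otimes k}Ag^{\otimes l}]=\langle B|\,g^{\otimes k}\otimes(g^T)^{\otimes l}\,|A\rangle,$$
and $|A\rangle\langle B|$ has trace norm $\|A\|_{HS}\|B\|_{HS}$. For invariant subspaces, extend $A$ and $B$ by zero. For direct sums, split them into blocks and apply Cauchy–Schwarz. ∎

For real $a,b$, define
$$\mathcal P_{a,b}(g)=\exp\big(a\operatorname{Tr}(g-I)+b\operatorname{Tr}(g^2-I)\big).$$
When $a,b\ge0$, this encodes $\mathrm{Poi}(ad)$ copies of $\rho_{\mathsf{mm}}$ together with $\mathrm{Poi}(bd)$ virtual pairs.

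**Lemma 2.5.** *For $a,b>0$ and $a',b'\ge0$,*
$$\|\mathcal P_{a,b}-\mathcal P_{a',b'}\|_*\le2\sqrt d\left(\frac{|a-a'|}{\sqrt a}+\frac{|b-b'|}{\sqrt b}\right).$$

*Proof.* Both series are mixtures of the polynomials $(\operatorname{Tr}g/d)^j(\operatorname{Tr}g^2/d)^k$, with independent Poisson exponents. These polynomials have norm at most $1$ by Lemma 2.4 with $A=B=I$. It remains to bound the $\ell_1$ distance between the mixing laws. The Hellinger affinity of $\mathrm{Poi}(\lambda)$ and $\mathrm{Poi}(\lambda')$ is $e^{-(\sqrt\lambda-\sqrt{\lambda'})^2/2}$. Their $\ell_1$ distance is thus at most $2|\sqrt\lambda-\sqrt{\lambda'}|\le2|\lambda-\lambda'|/\sqrt\lambda$. ∎

## 3 Lower Bound Instances

### 3.1 The Instance for Unentangled Testers

**Construction 3.1.** Let $Z$ be diagonal, with $\lfloor d/2\rfloor$ entries $+1$, as many entries $-1$, and one zero if $d$ is odd. Put $\theta=\epsilon d/\|Z\|_1=(1+o(1))\epsilon$. For Haar-random $U$, let $H=UZU^\dagger$ and $\rho=(I+\theta H)/d$.

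For large $d$ we have $\theta\le\theta_0:=(1+\epsilon_0)/2<1$, so $\rho$ is a state at distance exactly $\epsilon$ from $\rho_{\mathsf{mm}}$. The map $U\mapsto H$ is $2$-Lipschitz.

Let $\mathcal M$ be a single-copy POVM with elements $M_x$. If there are infinitely many outcomes, $M_x$ denotes a density. Let $p$ be the outcome law on $\rho_{\mathsf{mm}}$, and put $\widehat M_x=M_x/\operatorname{Tr}M_x$, so that $\mathbb E_{x\sim p}\widehat M_x=I/d$. On $\rho$, the outcome has density $1+\ell(x)$ with respect to $p$, where
$$\ell(x)=\theta\operatorname{Tr}(\widehat M_xH),\qquad|\ell|\le\theta_0,\qquad\mathbb E_p\ell=0.$$
As in [BCL20], every Hermitian $A$ satisfies
$$\mathbb E_p(\operatorname{Tr}\widehat M_xA)^2\le\mathbb E_p\operatorname{Tr}(\widehat M_xA^2)=\|A\|_{HS}^2/d.\tag{1}$$

### 3.2 The Instance for PPT Testers

**Construction 3.2.** Assume $\epsilon\le1/21$ and put $\sigma=7\epsilon$. Let $G=d^{-1/2}\sum_jy_jE_j$ with independent standard normal $y_j$, and let $A_G=I+\sigma G$. For $t>0$, define
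$$f_G(g)=\exp\big(t\operatorname{Tr}[A_G(g-I)]\big).$$

Let $\mathcal G$ be the event that $\|G\|\le3$, $\|G\|_{HS}^2\ge d/2$ and $|\operatorname{Tr}G|\le d/100$. By Fact C.4 it has probability $1-e^{-\Omega(d)}$. On $\mathcal G$ the matrix $\rho_G=A_G/\operatorname{Tr}A_G$ is a state. Moreover $\|G\|_1\ge\|G\|_{HS}^2/\|G\|\ge d/6$, so
$$\|\rho_G-\rho_{\mathsf{mm}}\|_1\ge\sigma\,\frac{1/6-1/100}{1+1/300}\ge\epsilon .$$
On this event $f_G$ encodes $\mathrm{Poi}(t\operatorname{Tr}A_G)$ copies of $\rho_G$.

For every complex matrix $B$ we have $\mathbb E\,e^{\operatorname{Tr}(GB)}=e^{\operatorname{Tr}(B^2)/2d}$. Since $(g-I)^2=(g^2-I)-2(g-I)$, this gives the exact identity
$$\mathbb E f_G=\mathcal P_{t-2\beta,\,\beta},\qquad\beta=\frac{t^2\sigma^2}{2d}.\tag{2}$$

**Lemma 3.3.** *If $t^2\sigma^2=o(d)$, then $\mathbb E\|f_G\|_*<\infty$ and $\mathbb E[\|f_G\|_*\mathbf 1_{\mathcal G^c}]=o(1)$.*

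*Proof.* We have $\|f_G\|_*\le e^{\Xi}$, where $\Xi=t(\|A_G\|_1-\operatorname{Tr}A_G)$. As a function of $(y_j)$, $\Xi$ is $2t\sigma$-Lipschitz. It vanishes on $\mathcal G$, so its median is $0$. Fact C.4 gives $\mathbb Ee^{2\Xi}\le1+e^{8t^2\sigma^2}=e^{o(d)}$. The claim follows by Cauchy–Schwarz. ∎

## 4 Proof of the Sharp Adaptive Lower Bound

We need two estimates, proved in Section 6. For a POVM $\mathcal M$, let $K_{\mathcal M}(U)=\mathbb E_p[(1+\ell)\log(1+\ell)]$ be the divergence between its outcome laws on $\rho$ and on $\rho_{\mathsf{mm}}$. Set
$$\iota=\frac{\theta^2}{2d}\Big(1+\frac3{\sqrt d}\Big).$$

**Lemma 4.1.** *For every POVM $\mathcal M$ and every distribution $\nu$ on $U(d)$,*
$$\mathbb E_\nu(K_{\mathcal M}-\iota)_+\le O(\iota)\left(\sqrt{\frac{D(\nu)+1}d}+\frac{D(\nu)+1}d\right).$$

**Lemma 4.2.** *Every $\nu$ satisfies $\|\mathbb E_\nu H\|_{HS}^2\le4D(\nu)/d$. Uniformly over $\nu$ with $D(\nu)\le d^{3/5}$, the constant $4$ can be replaced by $2+o(1)$.*

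*Proof of the lower bound in Theorem 1.1.* Let $P$ and $Q$ be the laws of the transcript under $\rho_{\mathsf{mm}}$ and under Construction 3.1. Unmarked expectations refer to the joint law of $U$ and the transcript in the latter case. Let $\nu_k$ be the posterior of $U$ given $\mathcal F_k$, and write $D_k=D(\nu_k)$ and $\bar H_k=\mathbb E_{\nu_k}H$.

Bayes' rule gives $\xi_k=\theta\operatorname{Tr}(\widehat M_{x_k}\bar H_{k-1})$. Using (1),
$$|\xi_k|\le m_k:=\|\bar H_{k-1}\|_{HS},\qquad V\le\frac{\theta^2}d\sum_{k<N}\|\bar H_k\|_{HS}^2.\tag{3}$$

Let $\mathcal M_i$ be the $i$-th POVM, and let $\ell_i$ be the value of $\ell$ at its outcome. Put $K_i=K_{\mathcal M_i}(U)$ and $S_k=\sum_{i\le k}\log(1+\ell_i)$. The posterior has density $e^{S_k}/L_k$, so
$$D_k=\mathbb E[S_k\mid\mathcal F_k]-\log L_k.\tag{4}$$
Also $K_i=\mathbb E[\log(1+\ell_i)\mid U,\mathcal F_{i-1}]$ and $\mathbb E\log L_k\ge0$. Hence $\mathbb ED_k\le\sum_{i\le k}\mathbb EK_i$.

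Note that $N\iota=O(\sqrt d)$. We claim that for large $d$ and all $k\le N$,
$$\mathbb E(K_k-\iota)_+=O(\iota d^{-1/4}),\qquad\mathbb ED_k\le2k\iota.\tag{5}$$
This follows by induction from $D_0=0$. If $\mathbb ED_{k-1}\le2N\iota$, then Lemma 4.1 for $\mathcal M_k$ and $\nu_{k-1}$, followed by Jensen's inequality, gives the first bound with a constant independent of $k$. So $\mathbb EK_i\le2\iota$ for all $i\le k$, which gives the second.

Next we control the upper deviations of $D_k$. On $[-\theta_0,\theta_0]$ we have $(1+y)\log^2(1+y)=O((1+y)\log(1+y)-y)$. The martingale $S_k-\sum_{i\le k}K_i$ therefore has second moment $O(\sum_i\mathbb EK_i)=O(\sqrt d)$. Moreover $\mathbb E(-\log L_k)_+\le\mathbb E[1/L_k]=1$. Together with (4) and (5), these bounds show that
$$e_k:=(D_k-k\iota)_+\qquad\text{satisfies}\qquad\mathbb Ee_k=O(d^{1/4}).$$

If $D_k>d^{3/5}$, then $D_k\le2e_k$ for large $d$. So in all cases Lemma 4.2 gives $d\|\bar H_k\|_{HS}^2\le(2+o(1))k\iota+8e_k$. By (3),
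$$V\le(1+o(1))\frac{N^2\theta^2\iota}{d^2}+\frac{8\theta^2}{d^2}\sum_{k<N}e_k.$$
The first term tends to $\kappa^2/2$, and the second has expectation $O(d^{-1/4})$.

Finally, $\bar H_k$ is a martingale. Doob's inequality and Lemma 4.2 give $\mathbb E\max_km_k^2\le16\,\mathbb ED_N/d=O(d^{-1/2})$. Lemma 2.1 now applies with $s=\kappa/\sqrt2$, and the worst-case power is at most the power against $Q$. ∎

## 5 A PPT Lower Bound for Mixedness Testing

The key estimate says that ordinary copies can pay for a negative number of virtual pairs. We prove it in Section 7. From now on, $J=\lceil10\log_2d\rceil$.

**Theorem 5.1.** *Let $d$ be sufficiently large. Suppose $1\le a\le d$, $\ 32J\le R\le d$ and $aR^3\ge1200J^2d$. Then*
$$\|\mathcal P_{a,\,-d/R^4}\|_*\le3 .$$

*Proof of Theorem 1.2.* If $\epsilon<d^{-1/2}$, the claim follows from the $\Omega(d/\epsilon^2)$ bound of [OW15], which holds for all measurements. So assume $d^{-1/2}\le\epsilon\le1/21$. For a small absolute constant $c>0$, put
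$$t=\frac{c\,d^{1/4}}{\epsilon^{3/2}J},\qquad a=\frac t2,\qquad R=\Big(\frac{1200J^2d}a\Big)^{1/3},\qquad b=\frac d{R^4}.$$
For large $d$ we have $2\le t\le cd/J$. Hence the hypotheses of Theorem 5.1 hold when $c$ is small. Also $b=a/(1200J^2R)\le a$.

With $\beta$ as in (2),
$$\beta\sqrt{d/b}=\beta R^2=O\big(t^{4/3}\epsilon^2J^{4/3}d^{-1/3}\big)=O(c^{4/3}).$$
Choose $c$ so that this is at most $1/180$. Then $2\beta\le\sqrt{b/d}\le a$.

The two hypotheses now have a common factor:
$$\mathcal P_{t,0}=\mathcal P_{a,-b}\cdot\mathcal P_{a,b},\qquad\mathbb Ef_G=\mathcal P_{a,-b}\cdot\mathcal P_{a-2\beta,\,b+\beta}.$$
Theorem 5.1 and Lemma 2.5 give
$$\|\mathcal P_{t,0}-\mathbb Ef_G\|_*\le6\sqrt d\Big(\frac{2\beta}{\sqrt a}+\frac\beta{\sqrt b}\Big)\le18\beta\sqrt{d/b}\le\frac1{10}.\tag{6}$$

Suppose a PPT tester with accepting operator $M$ succeeds using $N\le td/2$ copies, and let $\mathcal L$ be the functional of Lemma 2.3. Since $\mathcal P_{t,0}$ encodes $\mathrm{Poi}(td)$ copies of $\rho_{\mathsf{mm}}$, we have $\mathcal L\mathcal P_{t,0}\ge2/3-o(1)$.

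On $\mathcal G$ the state $\rho_G$ is $\epsilon$-far, so $\mathcal Lf_G\le1/3$. Also $t^2\sigma^2=49c^2\sqrt d/(\epsilon J^2)=o(d)$. Lemma 3.3 thus gives $\mathcal L\,\mathbb Ef_G=\mathbb E\,\mathcal Lf_G\le1/3+o(1)$. This contradicts (6) for large $d$. Therefore $N>td/2$, as claimed. ∎

## 6 Haar Estimates Under a Change of Measure

### 6.1 Proof of Lemma 4.1

Define
$$h(y)=\operatorname{sgn}(y)\sqrt{(1+y)\log(1+y)-y}.$$
This function is smooth on $(-1,1)$, hence Lipschitz on $[-\theta_0,\theta_0]$. Since $\mathbb E_p\ell=0$, we have $\sqrt{K_{\mathcal M}}=\|h(\ell)\|_{L^2(p)}$. By the triangle inequality and (1), this is an $O(\theta/\sqrt d)$-Lipschitz function of $U$.

Fix $x$, and write $\widehat M_x$ as a mixture of pure states. Convexity and Fact C.2 give $\mathbb E_U\ell^2\le\theta^2/d$ and $\mathbb E_U\ell^4\le9\theta^4/d^2$ under Haar measure. Hence $\mathbb E_U|\ell|^3\le3\theta^3d^{-3/2}$. The Taylor series of $h^2$ shows $h(y)^2\le(y^2+|y|^3)/2$, so $\mathbb E_UK_{\mathcal M}\le\iota$.

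Let $W=|\sqrt{K_{\mathcal M}}-\mathbb E_U\sqrt{K_{\mathcal M}}|$. Then $(K_{\mathcal M}-\iota)_+\le2\sqrt\iota\,W+W^2$. Fact C.1 gives $\mathbb E_\nu W^2=O(\iota(D(\nu)+1)/d)$, and the lemma follows. ∎

### 6.2 Proof of Lemma 4.2

Fix a traceless Hermitian $A$ with $\|A\|_{HS}=1$. Let
$$f=\operatorname{Tr}(AH),\qquad T=\|AH-HA\|_{HS},\qquad\Lambda(s)=\log\mathbb E_Ue^{sf}.$$
Let $\partial_j$ be differentiation along the flow $U\mapsto e^{irE_j}U$, which preserves Haar measure. Then $\partial_jH=i[E_j,H]$. The identity $\sum_jE_jBE_j=\operatorname{Tr}(B)I$ gives $\sum_j\partial_j^2f=-2df$, and orthonormality gives $\sum_j(\partial_jf)^2=T^2$. Integrating by parts,
$$\Lambda'(s)=\frac s{2d}\,\mathbb E_{\mu_s}T^2,\qquad\text{where }d\mu_s=e^{sf-\Lambda(s)}\,dU.$$
Since $T\le2$, for $s\ge0$ we get $0\le\Lambda(s)\le s^2/d$ and $D(\mu_s)=s\Lambda'(s)-\Lambda(s)\le2s^2/d$.

Integration by parts and Fact C.2 also give $\mathbb E_UT^2=2d\,\mathbb E_Uf^2\le2d^2/(d^2-1)$. The function $T$ is $4$-Lipschitz. For $s\le2d^{4/5}$ we have $D(\mu_s)=o(d)$, so Fact C.1 yields $\mathbb E_{\mu_s}T^2\le2+o(1)$. In this range, therefore, $\Lambda(s)\le(1+o(1))s^2/2d$.

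The Donsker–Varadhan inequality gives $s\operatorname{Tr}(A\,\mathbb E_\nu H)\le D(\nu)+\Lambda(s)$. Take $A$ proportional to $\mathbb E_\nu H$. The choice $s=\sqrt{dD(\nu)}$ proves the first claim, and $s=\sqrt{2dD(\nu)}$ proves the second. ∎

## 7 Cancelling Virtual Pairs

We prove Theorem 5.1 by writing $\mathcal P_{a,-b}$ as a product of two series of bounded norm. Call a real polynomial *stable* if it has no zeros with nonnegative real part.

### 7.1 Two Families of Bounded Series

**Lemma 7.1.** *If $F$ is stable, then $\|\det F(g)/F(1)^d\|_*\le1$.*

*Proof.* Up to a constant, $F$ is a product of factors $1+px+qx^2$ with $p,q\ge0$. It suffices to treat one factor.

For a matrix $B$, let $\wedge B$ be the direct sum of all its exterior powers. This operation respects products and adjoints, and $\operatorname{Tr}(\wedge B)=\det(I+B)$ for square $B$. Take the $d\times2d$ matrix $C=(\sqrt p\,I,\ \sqrt q\,I)$. Then
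$$\det(I+pg+qg^2)=\det\big(I+gC(I\oplus g)C^\dagger\big)=\operatorname{Tr}\big[(\wedge C)^\dagger(\wedge g)(\wedge C)(\wedge(I\oplus g))\big].$$
Here $\wedge g$ is a tensor representation, and $\wedge(I\oplus g)$ is an orthogonal direct sum of $2^d$ copies of it. By Lemma 2.4, the norm is at most $\|\wedge C\|_{HS}^2=\det(I+CC^\dagger)=(1+p+q)^d$. ∎

The next lemma will absorb the approximation error. It treats $g$ and $g^2$ as independent variables.

**Lemma 7.2.** *Let $d\ge2$ and $0<\gamma<1$, and put*
$$\mathcal B(g)=(1-\gamma^2)^{d^2}\det(I-\gamma^2g^2)^{-d}.$$
*If $\varphi(X,Y)$ is holomorphic on a neighborhood of $\Omega=\{(X,Y):\|X\|\le d,\ \|Y\|\le1/\gamma\}$, then*
$$\|\mathcal B(g)\,\varphi(g,g^2)\|_*\le2\sup_\Omega|\varphi|.$$

*Proof.* We use the irreducible representations $\pi_\lambda$ of Fact C.5, with dimensions $d_\lambda$. The function $u(X,Y)=\det(I-\gamma^2Y)^{-d}\varphi(X,Y)$ is holomorphic near $\Omega$. Its expansion into parts homogeneous in $X$ and in $Y$ converges uniformly on $\Omega$, by Cauchy's estimates in the two scaling variables. Write this expansion as
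$$u(X,Y)=\sum_{\lambda,\mu}\operatorname{Tr}\big[A_{\lambda\mu}\,(\pi_\lambda(X)\otimes\pi_\mu(Y))\big].$$
For independent Haar unitaries $U,V$, Schur orthogonality and (10) give
$$\sum_{\lambda,\mu}\frac{d^{2|\lambda|}\gamma^{-2|\mu|}}{d_\lambda d_\mu}\|A_{\lambda\mu}\|_{HS}^2=\mathbb E\,|u(d\cdot U,V/\gamma)|^2\le(1-\gamma^2)^{-d^2}\sup_\Omega|\varphi|^2.\tag{7}$$

At $(X,Y)=(g,g^2)$, the $(\lambda,\mu)$ term equals
$$\operatorname{Tr}\big[(\pi_\lambda(g)\otimes\pi_\mu(g))\,A_{\lambda\mu}\,(I\otimes\pi_\mu(g))\big].$$
By Lemma 2.4, its norm is at most $\sqrt{d_\lambda d_\mu}\,\|A_{\lambda\mu}\|_{HS}$. Summing with Cauchy–Schwarz, and using (7) and (10),
$$\|u(g,g^2)\|_*\le\frac{\sup_\Omega|\varphi|}{(1-\gamma^2)^{d^2/2}}\Big(\sum_{\lambda,\mu}d_\lambda^2d_\mu^2\,d^{-2|\lambda|}\gamma^{2|\mu|}\Big)^{1/2}=\frac{(1-d^{-2})^{-d^2/2}}{(1-\gamma^2)^{d^2}}\sup_\Omega|\varphi|.$$
Finally, $(1-d^{-2})^{-d^2/2}\le2$. ∎

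### 7.2 Approximation by Stable Polynomials

**Lemma 7.3.** *Let $J\ge3$ be an integer. Let $\psi$ be holomorphic near the disc $|z|\le2J$, real on the real axis, and bounded by $m$ on the disc. If $s\ge8(m+J)$, there is a stable polynomial $F$ such that*
$$F(z)=\exp\big(sz+\psi(z)+r(z)\big)\qquad\text{for }|z|<1/4,$$
*where $r$ is holomorphic and $|r|\le3s\,2^{-J}$.*

*Proof.* We first replace $z$ by a function that is very close to $z$ near the origin and bounded on the right half-plane. Put $\delta=2^{-J}$ and $\varrho=(1-\delta)^{-1/2}$, so that $\varrho^J\le2$ and $\sqrt\varrho\ge e^{\delta/4}$. Define
$$w=\frac1{1+\delta z},\qquad\omega=\frac z{1+z}=\frac{1-w}{1-w/\varrho^2},\qquad\chi=\sum_{k=1}^J\omega^k=z(1-\omega^J).$$
As a function of $w$, $\omega$ is holomorphic for $|w|<\varrho^2$, and $|\omega|=\varrho$ when $|w|=\varrho$. So $|\chi|\le2J$ on $|w|\le\varrho$. On that disc $\Psi(w)=e^{\psi(\chi)}$ is holomorphic and satisfies $e^{-m}\le|\Psi|\le e^m$. Its Taylor coefficients are real.

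Let $q(w)$ be the Taylor polynomial of $\Psi$ of degree $n=\lceil s/\delta\rceil$. For $|w|\le\sqrt\varrho$, Cauchy's estimates give
$$\Big|\frac q\Psi-1\Big|\le\frac{e^{2m}\varrho^{-n/2}}{\sqrt\varrho-1}\le\frac4\delta\,e^{2m-s/4}\le\frac4\delta\,e^{-2J}\le\delta.\tag{8}$$
Define the real polynomial
$$F(z)=(1+\delta z)^n\,q\Big(\frac1{1+\delta z}\Big).$$
If $\operatorname{Re}z\ge0$ then $|w|\le1$, so $F(z)\ne0$ by (8). Thus $F$ is stable.

If $|z|<1/4$ then $|w|\le(1-\delta/4)^{-1}\le\sqrt\varrho$, so we may take
$$r(z)=\big[n\log(1+\delta z)-sz\big]+\big[\psi(\chi)-\psi(z)\big]+\log(q/\Psi).$$
The first bracket has modulus at most $n\delta^2|z|^2+\delta|z|\le s\delta$. For the second, $|\omega|\le1/3$ gives $|\chi-z|\le\delta$, and $|\psi'|\le m\le s$ on the unit disc. The last term has modulus at most $2\delta\le s\delta$ by (8). ∎

### 7.3 Proof of Theorem 5.1

Put $\gamma=R^{-2}$, $b=d\gamma^2=d/R^4$ and $x=8Rz$. Let
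$$\psi(z)=-bx^2+d\log(1-\gamma^2x^2).$$
For $|z|\le2J$ we have $|\gamma^2x^2|\le256J^2/R^2\le1/4$. Hence $|\psi|\le\frac73d\,|\gamma^2x^2|\le m:=600J^2d/R^2$. The hypotheses give $aR\ge2m$ and $aR\ge2J$, so $s=8aR$ satisfies $s\ge8(m+J)$.

Written in the variable $x$, Lemma 7.3 provides a stable polynomial with
$$F(x)=e^{ax-bx^2}(1-\gamma^2x^2)^d\,e^{r(x)}\qquad(|x|<2R),$$
where $|r|\le24d^2\,2^{-J}\le d^{-7}$. Taking determinants gives the identity of power series
$$\mathcal P_{a,-b}(g)=\frac{\det F(g)}{F(1)^d}\cdot\mathcal B(g)\exp\big(d\,r(1)-\operatorname{Tr}r(g)\big).$$
The first factor has norm at most $1$ by Lemma 7.1.

For the second, write $r(x)=\sum_jr_jx^j$, so that $|r_j|\le d^{-7}(2R)^{-j}$. The exponential equals $\varphi(g,g^2)$, where
$$\varphi(X,Y)=\exp\Big(d\,r(1)-\sum_{j\ge0}\operatorname{Tr}\big[(r_{2j}I+r_{2j+1}X)Y^j\big]\Big).$$
This function is holomorphic for $\|Y\|<4R^2$. When $\|X\|\le d$ and $\|Y\|\le R^2=1/\gamma$, its exponent has modulus at most $d^{-6}+\frac43d^{-6}(1+d)=o(1)$. By Lemma 7.2, the second factor has norm at most $2+o(1)\le3$. ∎

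## Appendix A. An Unentangled Tester with the Optimal Constant

We prove the upper bound in Theorem 1.1. Put $t=(N-N^{2/3})/d$, so that $t=\Omega(\sqrt d)$, and put $s_0=t\sqrt{2d}$. The tester is as follows.

1. Draw a Haar-random basis $u_1,\dots,u_d$, and measure $\mathrm{Poi}(td)$ copies in it. Let $X_i$ count the outcomes equal to $i$.
2. Reject if $T=\sum_i((X_i-t)^2-X_i)$ exceeds $z_\alpha s_0$.

If more than $N$ copies are requested, the tester accepts. This happens with probability $o(1)$, and we ignore it.

Let $\Delta=\rho-\rho_{\mathsf{mm}}$. Given the basis, the $X_i$ are independent Poisson variables with means $\lambda_i=t+\delta_i$, where $\delta_i=td\langle u_i,\Delta u_i\rangle$. Put $\mu=\sum\delta_i^2$.

**The size of $\mu$.** Suppose $\rho$ is $\epsilon$-far, and let $y_i=\langle u_i,\Delta u_i\rangle/\|\Delta\|_{HS}$. Fact C.2 gives $\mathbb Ey_i^2=1/(d(d+1))$ and $\mathbb Ey_i^4\le9/d^4$. Applied inside $u_1^\perp$, it also gives
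$$\mathbb E[y_2^2\mid u_1]\le\frac{1+y_1^2}{d(d-1)}.$$
Hence $\sum y_i^2$ has mean $1/(d+1)$ and variance $O(d^{-3})$. Since $\|\Delta\|_{HS}^2\ge\epsilon^2/d$, with probability $1-o(1)$ we have
$$\mu/s_0\ge(1-o(1))\,t^2\epsilon^2/s_0=\kappa/\sqrt2-o(1),$$
uniformly in $\rho$.

**The law of $T$.** Given the basis, write $T=\mu+T_1+T_2$, where
$$T_1=\sum_i\big((X_i-\lambda_i)^2-X_i\big),\qquad T_2=2\sum_i\delta_i(X_i-\lambda_i).$$
Both sums are centered, with $\operatorname{Var}T_1=s_0^2+2\mu$ and $\operatorname{Var}T_2\le4t\mu+4\mu^{3/2}=o((s_0+\mu)^2)$. By passing to subsequences, it suffices to consider two cases.

If $\mu/s_0\to\infty$, Chebyshev's inequality shows that the tester rejects with probability $1-o(1)$.

If $\mu=O(s_0)$, then $\delta_i^2=O(t\sqrt d)=O(t^2)$, so $\lambda_i=O(t)$. Each summand of $T_1$ then has fourth moment $O(t^4)$. Lyapunov's theorem gives $T_1/s_0\Rightarrow\mathsf Z$, and the rejection probability is $\Phi(\mu/s_0-z_\alpha)+o(1)$.

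So the power is at least $\Phi(\kappa/\sqrt2-z_\alpha)-o(1)$. The case $\mu=0$ shows that the level is $\alpha+o(1)$. Accepting outright with probability $o(1)$ brings the level down to at most $\alpha$. ∎

## Appendix B. A PPT Tester Using $O(d^{4/3}/\epsilon^{4/3}+d/\epsilon^2)$ Copies

We prove Theorem 1.3. For bounded $d$, the $O(d^{3/2}/\epsilon^2)$ tester of [BCL20] suffices, so assume $d$ is large.

**The measurement.** For integers $u\ge k$, let $\omega_u$ be the law of $W=BB^\dagger$, where $B$ is a $k\times u$ standard complex Gaussian matrix. The operator $C_{n,u}=\mathbb EW^{\otimes n}$ is positive definite. It commutes with $U^{\otimes n}$ for all unitaries $U$, and hence with $g^{\otimes n}$ for all matrices $g$. Therefore
$$\mathcal W_{n,u}(dW)=C_{n,u}^{-1}W^{\otimes n}\,\omega_u(dW)$$
is a POVM on $(\mathbb C^k)^{\otimes n}$. For Hermitian $\Theta\succ-I$ and $K=(I+\Theta)^{-1}$, the substitution $B=K^{1/2}B'$ gives
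$$\int e^{-\operatorname{Tr}(\Theta W)}\,\mathcal W_{n,u}(dW)=(\det K)^uK^{\otimes n}.\tag{9}$$

Fix any $S\subseteq[n]$. By (9) and uniqueness of Laplace transforms, $\mathcal W_{n,2u}$ equals the POVM that applies $\mathcal W_{|S|,u}$ to $S$, applies $\mathcal W_{n-|S|,u}$ to the other copies, and adds the two outcomes. So all partial transposes of $\mathcal W_{n,2u}$ are positive.

**The tester.** For a large constant $C$, put $t=C\max(d^{1/3}\epsilon^{-4/3},\epsilon^{-2})$ and $k=\min(d,\lfloor t\rfloor)$.

1. Split $\mathbb C^d$ into Haar-random orthogonal blocks, all of dimension $k$ except possibly one smaller block.
2. Take $\mathrm{Poi}(td)$ copies, and measure which block each one lies in. In each block apply $\mathcal W_{n,2k}$ to the $n$ copies found there. Assemble the outcomes into a block-diagonal matrix $W$, and put $\widetilde W=W-(2k+t)I$.
3. Repeat step 2 with the same blocks to get $\widetilde W'$. Reject if $T=\operatorname{Tr}(\widetilde W\widetilde W')$ exceeds $\mu_0/2$, where $\mu_0=t^2\epsilon^2k/8$.

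If more than $3td$ copies are requested, the tester accepts. This has probability $o(1)$. The two operators of the tester are positive combinations of tensor products of PPT operators, so the tester is PPT.

**Analysis.** Fix the blocks, and let $A$ be the block-diagonal part of $td\rho$. By (9), every block-diagonal $\Theta\succ-I$ satisfies
$$\mathbb Ee^{-\operatorname{Tr}(\Theta W)}=(\det K)^{2k}e^{\operatorname{Tr}[A(K-I)]}.$$
Expanding to second order shows that $\mathbb E\widetilde W=A-tI$, and that the covariance operator is $\Sigma(\Theta)=2k\Theta+A\Theta+\Theta A$.

Let $\delta_i$ be the eigenvalues of $A-tI$, and let $\mu=\sum\delta_i^2$. The eigenvalues of $\Sigma$ are $2k+2t+\delta_i+\delta_j$, for $i,j$ in a common block. Since $k\le t$,
$$\mathbb ET=\mu,\qquad\operatorname{Var}T\le\operatorname{Tr}\Sigma^2+2\|\Sigma\|\mu=O(dkt^2+t\mu+\mu^{3/2}).$$
The ratio $\mu_0/(t\sqrt{dk})=t\epsilon^2\sqrt{k/d}/8$ is $\Omega(C)$. By Chebyshev's inequality, the tester is correct with probability at least $0.9$ both when $\mu=0$ and when $\mu\ge\mu_0$.

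It remains to show that $\mu\ge\mu_0$ is likely when $\Delta=\rho-\rho_{\mathsf{mm}}$ has $\|\Delta\|_1\ge\epsilon$. The traceless block-diagonal Hermitian matrices form a space of dimension at least $dk/2-1$. Averaging over the blocks, Fact C.2 gives
$$\mathbb E\mu\ge t^2dk\|\Delta\|_{HS}^2/4\ge2\mu_0.$$
Also $\sqrt\mu$ is a $2td\|\Delta\|_{HS}$-Lipschitz function of the random rotation. By Fact C.1 its variance is $O(\mathbb E\mu/k)$. As $k$ is large, $\mu\ge\mathbb E\mu/2\ge\mu_0$ with probability at least $0.9$. ∎

## Appendix C. Miscellaneous Technical Facts

**Fact C.1** ([MM13, Corollary 17]). *If $f:U(d)\to\mathbb R$ is $L$-Lipschitz and $U$ is Haar-random, then $\Pr[f\ge\mathbb E_Uf+y]\le e^{-dy^2/12L^2}$ for $y>0$. Consequently, every distribution $\nu$ satisfies*
$$\mathbb E_\nu(f-\mathbb E_Uf)^2\le24L^2\,(D(\nu)+\log3)/d.$$

To derive the consequence, integrate the two-sided tail to get $\mathbb E_U\exp(d(f-\mathbb E_Uf)^2/24L^2)\le3$. Then apply the Donsker–Varadhan inequality $\mathbb E_\nu h\le D(\nu)+\log\mathbb E_Ue^h$.

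**Fact C.2.** *For a uniformly random unit vector $v\in\mathbb C^d$ and Hermitian $A$,*
$$\mathbb E\langle v,Av\rangle^2=\frac{(\operatorname{Tr}A)^2+\|A\|_{HS}^2}{d(d+1)}.$$
*If $A$ and $B$ are traceless and Hermitian, then*
$$\mathbb E\langle v,Av\rangle^4\le\frac{9\|A\|_{HS}^4}{d^4},\qquad\mathbb E_U(\operatorname{Tr}AUBU^\dagger)^2=\frac{\|A\|_{HS}^2\|B\|_{HS}^2}{d^2-1}.$$

The first two statements hold because $\mathbb E(vv^\dagger)^{\otimes k}$ is the normalized projector onto the symmetric subspace. The third is Schur orthogonality for the adjoint representation.

**Fact C.3** ([HH80, Corollary 3.1], with constant limiting variance). *Consider a triangular array of martingale differences, bounded by constants that tend to $0$. If the row sums of the conditional variances tend to a constant $s^2$ in probability, then the row sums converge in law to $s\mathsf Z$.*

**Fact C.4** (see [Led01, AGZ10]). *An $L$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $y\ge0$ with probability at most $\Pr[L\mathsf Z>y]$. For the GUE matrix $G$ of Construction 3.2, each of the events $\|G\|>3$, $\|G\|_{HS}^2<d/2$ and $|\operatorname{Tr}G|>d/100$ has probability $e^{-\Omega(d)}$.*

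**Fact C.5** (see [GW09]). *For each partition $\lambda$ with at most $d$ rows, let $\pi_\lambda$ be the corresponding irreducible subrepresentation of $g^{\otimes|\lambda|}$, and let $d_\lambda$ be its dimension. The entries of the $\pi_\lambda$ in orthonormal bases form a basis of the polynomials in $g$. They are orthogonal in $L^2(U(d))$, with squared norms $1/d_\lambda$. For unitary $V$ and $0<\gamma<1$, the Cauchy identity states that*
$$\det(I-\gamma V)^{-d}=\sum_\lambda\gamma^{|\lambda|}d_\lambda\operatorname{Tr}\pi_\lambda(V).$$
*In particular,*
$$\mathbb E_V|\det(I-\gamma V)|^{-2d}=\sum_\lambda d_\lambda^2\gamma^{2|\lambda|}=(1-\gamma^2)^{-d^2}.\tag{10}$$
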